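# Consistency thresholds for nonparametric Bayes dynamic modeling of co-movement data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-movement matrices record, at each of $T$ times, which pairs among $V$ financial indices move in the same direction. The dynamic latent space model of Durante and Dunson treats the $V(V-1)/2$ entries of each matrix as conditionally independent, although $V-1$ bits determine them. We ask how many indices can be analyzed before the posterior stops recovering the co-movement probabilities. We consider equally spaced times in a fixed interval, with returns independent over time and arbitrarily dependent across indices. Under the usual truncated shrinkage prior, the posterior is consistent if and only if $V=o(T\log T)$. Without truncation, the condition becomes $V=o(T^2\log T)$. Far above these thresholds, the estimated probabilities converge to the observed zeros and ones. Below the first, a common market factor makes the squared error of order $V/T$ up to logarithms, so that adding indices is harmful. Two small modifications of the procedure remove the problem.

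## 1 Introduction

Dependence among financial markets can be summarized by a sequence of binary matrices, linking two indices whenever their returns have the same sign. Durante and Dunson (2013, 2014) analyze such data with a logistic latent space model. Its coordinates are Gaussian processes, with variances drawn from the multiplicative gamma prior of Bhattacharya and Dunson (2011). The model borrows information across the network, which suggests that a larger panel should give better estimates. Co-movement matrices are, however, very special networks. Each is a union of at most two cliques, the rising and the falling indices, and one latent coordinate with the right signs reproduces it perfectly. Only the prior stands between the posterior and this perfect fit.

Existing theory for Bayesian dynamic network models does not cover this situation. Durante and Dunson (2013) address large support. Zhao et al. (2024) and Loyal (2024) obtain rates for fractional and variational posteriors with conditionally independent edges. Loyal (2025) allows dependent edges in a Gibbs posterior, but takes $T=O(\log V)$ and requires sub-Gaussian noise matrices with a fixed variance proxy, which excludes a common market factor. All these rates improve as the network grows.

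A second line of work concerns misspecified likelihoods. Composite likelihood posteriors of fixed dimension are typically consistent but overconfident (Miller, 2021), and can be adjusted by a power of the likelihood (Ribatet et al., 2012). Grünwald and van Ommen (2017) demonstrate inconsistency in misspecified regression, Labarthe (2026) studies misspecified geometry in static networks, and Sollich (2001) describes overfitting by Gaussian processes that assume too little noise. None of these determines how large a network may be.

We give a necessary and sufficient condition for consistency, with no low-rank or cross-sectional independence assumption when the number of coordinates grows. The failure is caused by the shrinkage hyperprior, and it begins much earlier when that prior is truncated. Our proof borrows from the study of zeros of smooth Gaussian processes the idea that many sign changes force a path to be small (see Priya, 2020). Its other main ingredients are a small ball inequality for the matrix of latent inner products, extending the order of the scalar bound of Aurzada et al. (2009), and a construction that overfits any co-movement law at the critical scale.

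Section 2 gives the setting and shows that the model can approximate the true probabilities. Section 3 states the results on the posterior, and Section 4 applies them to a one-factor market. The longer proofs are in the Appendix.

## 2 Dynamic Latent Space Model for Co-movements

### 2.1 Notation and Motivation

Let $\sigma_{ik}\in\{-1,1\}$ be the sign of the return of index $i$ at time $t_k=k/T$. For each of the $N=V(V-1)/2$ pairs $e=(i,j)$, $i>j$, define
$$y_{e,k}=\frac{1+\sigma_{ik}\sigma_{jk}}2,\qquad \pi^*_{e,k}=\mathrm{pr}(y_{e,k}=1),\qquad s^*_{e,k}=\mathrm{logit}\,\pi^*_{e,k}.$$
We let $T\to\infty$ with $2\le V\le T^b$, for an arbitrary fixed $b$. The law of the signs may depend on $T$ and satisfies the following condition.

**(C1)** The vectors $(\sigma_{1k},\dots,\sigma_{Vk})$ are independent over $k$, and $\eta\le\pi^*_{e,k}\le1-\eta$ for a fixed $\eta>0$.

For arrays we write $\langle u,v\rangle=(NT)^{-1}\sum_{e,k}u_{e,k}v_{e,k}$ and $\|u\|^2=\langle u,u\rangle$, identifying functions of time with their values on the grid. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the supremum over $[0,1]$.

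### 2.2 Model formulation and prior specification

The model of Durante and Dunson (2013) is
$$\mathrm{logit}\,\pi_{ij}(t)=s_{ij}(t)=\mu(t)+\sum_{h=1}^Hx_{ih}(t)x_{jh}(t),\qquad x_{ih}=\lambda_h^{1/2}w_{ih},\qquad \lambda_h=\prod_{l\le h}\vartheta_l^{-1}.\tag{1}$$
Here $\mu$ and the $w_{ih}$ are centered Gaussian processes with covariance $\exp\{-\kappa(t-t')^2\}$, for fixed $\kappa=\kappa_\mu$ and $\kappa=\kappa_X$ respectively. The multipliers are $\vartheta_1\sim\mathrm{Ga}(a_1,1)$ and $\vartheta_h\sim\mathrm{Ga}(a_2,1)$ for $h\ge2$, and all these quantities are independent. We take $a_1,a_2\ge2$, which includes the original choice and gives $\mathrm E\vartheta_h^{-1/2}\le\Gamma(3/2)<0.9$.

The prior $\Pi$ is *truncated* if $1\le H\le V$, where $H$ may depend on $T$, and *untruncated* if $H=\infty$. Let $\ell(s)\le0$ be the log-likelihood of independent Bernoulli entries. We study
$$\Pi_\alpha(ds\mid Y)\propto e^{\alpha\ell(s)}\,\Pi(ds),\qquad 1/V\le\alpha\le1,$$
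and put $A=\alpha V$. The ordinary posterior has $\alpha=1$ and $A=V$.

### 2.3 Flexibility

Each Gaussian process above has the expansion
$$w(t)=e^{-\kappa t^2}\sum_{l\ge0}\zeta_l\beta_lt^l,\qquad \beta_l=\{(2\kappa)^l/l!\}^{1/2},\tag{2}$$
with independent standard normal $\zeta_l$. Its reproducing kernel Hilbert space $\mathbb H$ consists of the functions (2) with finite norm $(\sum_l\zeta_l^2)^{1/2}$. This norm dominates $\|\cdot\|_\infty$, and $\mathbb H$ is dense in $C[0,1]$.

Let $\mathcal S_T$ be the set of arrays $s^\circ_{ij}=\mu^\circ+\sum_{h\le R}x^\circ_{ih}x^\circ_{jh}$ with $0\le R\le\min(H-1,\log\log T)$ and with all component functions of Hilbert norm at most $\log T$. Our second condition says that the truth can be approximated.

**(C2)** $\epsilon_T=\inf_{s^\circ\in\mathcal S_T}\|s^\circ-s^*\|\to0$.

For co-movement data, continuity in time is enough.

**Theorem 1.** *Under (C1), condition (C2) holds in each of these cases.*

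*(a) $H\to\infty$ or $H=\infty$, and the maps $t_k\mapsto\pi^*_{e,k}$ share a fixed modulus of continuity.*

*(b) $s^*$ has the form (1) with a fixed number $R<H$ of coordinates, and its component functions belong to a fixed bounded equicontinuous family.*

**Proof.** For (a), let $\Gamma_k=(\mathrm E\sigma_{ik}\sigma_{jk})_{ij}$, which is positive semidefinite. Off the diagonal, its entries are at most $1-2\eta$ in absolute value and $s^*=2\,\mathrm{artanh}\,\Gamma_k$ entrywise. Given $\epsilon>0$, choose $q$ so that the sum of entrywise powers $G_k=2\sum_{a<q}\Gamma_k^{\circ(2a+1)}/(2a+1)$ is within $\epsilon$ of $s^*$ off the diagonal.

By the Schur product theorem, $G_k$ is positive semidefinite, and its diagonal is at most $2q$. Keeping its $p$ largest eigenvalues gives a Gram matrix $(v_{ik}'v_{jk})$ with $|v_{ik}|^2\le2q$ and squared Frobenius error at most $(2qV)^2/p$. Take $p\ge8q^2/\epsilon^2$, so that the mean squared error over pairs is at most $\epsilon^2$.

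Let $\varphi_0,\dots,\varphi_J$ be the piecewise linear partition of unity with knots $a/J$, and let $t_{k_a}$ be the grid point nearest to $a/J$. Stack the vectors $\varphi_a(t)^{1/2}v_{ik_a}$ to form $x_i^\circ(t)$. For a large fixed $J$ and all large $T$, the error is at most $3\epsilon$. Finally, approximate each $\varphi_a^{1/2}$ uniformly by an element of $\mathbb H$. The number of coordinates and the bound on their norms do not depend on $V$ or $T$.

For (b), the Arzelà–Ascoli theorem gives a finite $\epsilon$-net of the family, which can be taken in $\mathbb H$. ∎

Constants are approximated very accurately. With $D=\lceil\log T\rceil$, the function $\iota(t)=e^{-\kappa t^2}\sum_{a<D}\kappa^at^{2a}/a!$ satisfies, for large $T$,
$$\|\iota\|_{\mathbb H}^2=\sum_{a<D}\binom{2a}a4^{-a}\le D,\qquad\|\iota-1\|_\infty\le\kappa^D/D!\le T^{-3}.\tag{3}$$

## 3 Posterior behavior

### 3.1 The consistency threshold

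The intuition is as follows. By (2), a variance $\lambda_h$ near $m^m$ frees about $m$ coefficients of each path. Keeping the resulting polynomials compatible with the data costs about $Vm^2\log m$ in log prior probability. When $m$ is of order $T$, the log-likelihood can gain an amount of order $V^2T$. A truncated prior can inflate its last coordinate alone, because the gamma density vanishes only polynomially at zero. Without truncation, about $m$ later coordinates inherit the inflation and must be paid for too. Accordingly, define
$$\Theta_m=m\log T\ \text{ (truncated prior)},\qquad\Theta_m=m^2\log T\ \text{ (untruncated prior)}.$$

We say that the posterior *concentrates* on a set if its posterior probability tends to one in probability.

**Theorem 2.** *Assume (C1) and (C2).*

*(i) If $A/\Theta_T\to0$, the posterior concentrates on $\{\|\pi-\pi^*\|\le\delta\}$ for every $\delta>0$.*

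*(ii) If $\liminf A/\Theta_T>0$, it concentrates on $\{\|\pi-\pi^*\|>\delta\}$ for some $\delta>0$. The posterior mean of $\pi$ also lies in this set with probability tending to one.*

*(iii) For all large $T$ and every array of signs, even without (C1) and (C2),*
$$\mathrm E(\|\pi-y\|^2\mid Y)\le C\,\Theta_T/A.$$

The proof is in the Appendix. Applying (ii) along subsequences, the ordinary posterior is consistent **if and only if $V=o(T\log T)$** under truncation, and **if and only if $V=o(T^2\log T)$** without it. Neither threshold depends on the law of the returns or changes with a fixed fractional power $\alpha$.

Truncation is usually justified by the small prior contribution of the discarded coordinates (Bhattacharya and Dunson, 2011). Here that justification does not carry over to the posterior.

**Corollary 3.** *Assume (C1) and the continuity condition of Theorem 1(a). Let $\alpha=1$ and $T\log T\ll V\ll T^2\log T$. For every choice of truncation levels $H\le V$, the total variation distance between the truncated and untruncated posteriors of $\pi$ tends to one in probability.*

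**Proof.** By Theorem 2, the first concentrates within $\eta/3$ of $y$ and the second within $\eta/3$ of $\pi^*$, while $\|y-\pi^*\|\ge\eta$. ∎

### 3.2 Rates below the threshold

Let $\bar y_k=N^{-1}\sum_ey_{e,k}$, and put
$$\rho=\frac{A}{T\log(eA)},\qquad\delta_T=\epsilon_T+\frac{\log^4T}T.$$
Then $\rho\to0$ exactly when $A=o(T\log T)$.

**Theorem 4.** *Assume (C1), a truncated prior and $\rho\to0$.*

*(i) The posterior concentrates on $\{\|\pi-\pi^*\|^2\le C\rho\log^2(1/\rho)+C\delta_T\}$.*

*(ii) Suppose also that $A\ge T^\gamma$, $\epsilon_T=o(\rho)$ and $\min_k\mathrm{var}(\bar y_k)\ge v_0$, for fixed $\gamma,v_0>0$. Then it concentrates on $\{\|\pi-\pi^*\|^2\ge c\rho/\log(1/\rho)\}$.*

The variance condition expresses the presence of a market-wide factor. The same analysis gives two remedies.

**Corollary 5.** *Assume (C1) and a truncated prior. Suppose that either $\alpha=1/V$, or each multiplier, including the first, is conditioned on $\vartheta_h\ge1$. Then, for any $V\le T^b$, the posterior concentrates on $\{\|\pi-\pi^*\|^2\le C\delta_T\}$.*

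Both results are proved in the Appendix. Gwee et al. (2022) impose the restriction $\vartheta_h\ge1$ for $h\ge2$, to order the variances in a static model. Imposing it on $\vartheta_1$ as well bounds all the variances.

### 3.3 Other designs

Collapse onto the data is not an artifact of sampling ever more densely.

**Proposition 6.** *Consider a truncated prior with any $V\ge2$, any $T$ observation times and any correlation functions. Let $\nu>0$ be the smallest eigenvalue of the correlation matrix of $w_{ih}$ at these times. For every array of signs,*
$$\mathrm E(\|\pi-y\|^2\mid Y)\le C\log(e/\nu)/A,$$
*where $C$ depends only on $a_1,a_2$.*

**Proof.** We have $NT\|\pi-y\|^2\le-\ell(s)$. Since the Kullback–Leibler divergence of the posterior from the prior is nonnegative,
$$\mathrm E(\|\pi-y\|^2\mid Y)\le-\frac1{\alpha NT}\log\int e^{\alpha\ell}\,d\Pi.\tag{4}$$
Require $\vartheta_h\in[2,3]$ for $h<H$. By Markov's inequality, the terms of (1) other than the last then sum to at most $4NT$ in absolute value at all $(e,k)$, with conditional probability at least $1/2$.

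Require also $\sigma_{ik}w_{iH}(t_k)\in[\nu^{1/2},2\nu^{1/2}]$ for all $i,k$. For each $i$, the Gaussian density on this box is at least $(2\pi)^{-T/2}e^{-2T}$. Finally, require $\vartheta_H\le\nu/(3^H\cdot5NT)$.

Together these events have probability at least $\exp\{-CVT\log(e/\nu)\}$. They give $(2y-1)s\ge NT$ at every entry, and hence $\ell\ge-1$. Now apply (4). ∎

For the squared exponential at times $1,\dots,T$, the spectral density is positive, so $\nu$ is bounded below. Under this design, the ordinary posterior collapses whenever $V\to\infty$, however long the series.

## 4 Application to a one-factor market

Let the returns be $\varrho^{1/2}Z_k+(1-\varrho)^{1/2}Z_{ik}$, with $0<\varrho<1$ and independent standard normal variables. All co-movement probabilities equal one constant in $(1/2,1)$, so (3) gives $\epsilon_T\le1/T$ for every $H$. Moreover,
$$\mathrm E(\bar y_k\mid Z_k)=p_k^2+(1-p_k)^2,\qquad p_k=\Phi\big[\{\varrho/(1-\varrho)\}^{1/2}Z_k\big],$$
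so $\mathrm{var}(\bar y_k)$ is bounded below. For $V=\lceil T^\gamma\rceil$ with $\gamma>0$, Section 3 gives the following.

| Procedure | Posterior behavior |
|---|---|
| Truncated, $\alpha=1$ | Consistent with squared error $T^{\gamma-1+o(1)}$ if $\gamma\le1$; collapses onto $y$ if $\gamma>1$ |
| Untruncated, $\alpha=1$ | Consistent if $\gamma\le2$; collapses onto $y$ if $\gamma>2$ |
| Either remedy of Corollary 5 | Squared error $O(T^{-1}\log^4T)$ for every $\gamma$ |

With $V=2$, Theorem 4(i) also gives squared error $O(T^{-1}\log^4T)$. In this market, the original procedure is therefore asymptotically more accurate after all but two indices have been discarded.

## 5 Discussion

On co-movement data, the prior on the latent variances sets an exact order for the number of indices that the model can handle. The hyperprior intended to prevent overfitting is responsible for this limit, since bounding the variances removes it throughout the polynomial range.

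Our results concern the exact posterior at the observation times. Constants are not tracked, so we make no claim about the 23 indices studied by Durante and Dunson (2013). The configurations used in our proofs have enormous variances, and a Gibbs sampler need not reach them in a practical run. Its mixing time remains open, as does the logarithmic gap in Theorem 4.

## 6 Appendix

Throughout, $T$ is large and $B=T^{2b+2}$. The positive constants $c,C$ depend only on the hyperparameters, $\eta$ and $b$, and on $\gamma,v_0$ where these occur. "With high probability" means with probability tending to one under the law of the data.

Put $L(s)=\{\ell(s)-\ell(s^*)\}/(NT)$, $r=y-\pi^*$ and $\xi=r/\{\pi^*(1-\pi^*)\}$, so that $|\xi_{e,k}|\le1/\eta$. As a function of $s$, each term of $\ell$ is 1-Lipschitz with second derivative at least $-1/4$. As a function of $\pi$, its second derivative is at most $-1$. Hence
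$$|L(s)-L(\tilde s)|\le\frac1{NT}\sum_{e,k}|s_{e,k}-\tilde s_{e,k}|,\qquad L(s^*+u)\ge\langle r,u\rangle-\frac{\|u\|^2}8,\tag{5}$$
$$L(s)\le\langle\xi,\pi-\pi^*\rangle-\tfrac12\|\pi-\pi^*\|^2\le1/\eta.\tag{6}$$
Define $F(E)=(\alpha NT)^{-1}\log\int_Ee^{\alpha NTL}\,d\Pi$, and let $F$ be its value on the whole space. Then
$$\Pi_\alpha(E\mid Y)=\exp[\alpha NT\{F(E)-F\}],\qquad T/2\le AVT/4\le\alpha NT\le AVT/2.$$

### 6.1 Prior mass

Let $\mathcal W_m$ be the space of functions $e^{-\kappa_Xt^2}p(t)$ with $p$ a polynomial of degree less than $m$. In particular, $\mathcal W_0=\{0\}$.

**Lemma 7.** *Fix $\gamma\in(0,1]$, and let $m=0$ or $T^\gamma\le m\le T$. Let $s^\circ$ be as in $\mathcal S_T$, allowing $\|\mu^\circ\|_{\mathbb H}\le2\log T$. Let $f_1,\dots,f_V\in\mathcal W_m$ satisfy $|f_i(t_k)|\le T$ for all $i,k$. Then*
$$\Pi\Big(\max_{i>j,\,k}|(s_{ij}-s^\circ_{ij}-f_if_j)(t_k)|\le1/T\Big)\ge\exp\{-CV(m\Theta_m+\log^4T)\}.$$

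**Proof.** For large $n$, the conditions $|\zeta_l|\le n^{-n}$ for $l<n$ and $|\zeta_l|\le l$ for $l\ge n$ have probability at least $n^{-2n^2}$ and imply $\|w\|_\infty\le n^{-n/3}$. Shifting a symmetric set by $f\in\mathbb H$ multiplies its probability by at least $\exp(-\|f\|_{\mathbb H}^2/2)$ (van der Vaart and van Zanten, 2008). Therefore
$$\mathrm{pr}(\|w-f\|_\infty\le n^{-n/3})\ge\exp(-\|f\|_{\mathbb H}^2/2-2n^2\log n).\tag{7}$$
We impose a sequence of events, calling minus the log conditional probability of each its *cost*. Let $K=\lceil2\log_2B\rceil$. Set $h_*=H$ for a truncated prior and $h_*=K+1$ otherwise.

*The first coordinates.* Require $\vartheta_h\in[2,3]$ for $h<h_*$, at cost at most $C(V+\log T)$. Apply (7) with $n=\lceil\log T\rceil$ to $\mu$ and to each $w_{ih}$ with $h\le\min(K,h_*-1)$. The centers are $\mu^\circ$, then $\lambda_h^{-1/2}x^\circ_{ih}$ for $h\le R$, and zero for $h>R$. Since $3^R\le(\log T)^{1.1}$, the cost is at most $CV\log^4T$. The radius is smaller than any power of $T$, so these terms reproduce $s^\circ$ within $1/(4T)$.

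*Coordinate $h_*$.* If $m>0$, Lagrange interpolation at $t_1,\dots,t_m$ bounds the sum of the absolute polynomial coefficients of $f_i$ by $me^{\kappa_X}T(2T)^{m-1}$. As $1/\beta_l\le T^m$ for $l<m$, we get $\|f_i\|_{\mathbb H}\le T^{4m}$. Require $\lambda_{h_*}\in[T^{8m},2T^{8m}]$. This confines $\vartheta_{h_*}$ to $[z/2,z]$ for some $z\in[3^{-h_*}T^{-8m},1]$, at cost at most $C(h_*+m\log T)$. If $m=0$, require $\vartheta_{h_*}\in[2,3]$ instead.

From now on let $n=\lceil15m/\gamma+\log T\rceil$, so that $n^{-n/3}\le T^{-4m}B^{-2}$. Apply (7) to each $w_{ih_*}$ with center $\lambda_{h_*}^{-1/2}f_i$, whose norm is at most one. At cost at most $CVn^2\log n$, this coordinate reproduces $f_if_j$ on the grid within $1/(4T)$.

*The next coordinates, when $H=\infty$.* For $h_*<h\le h_*+n$, require $\vartheta_h\in[n,n+1]$ and $\|w_{ih}\|_\infty\le n^{-n/3}$ for all $i$. The cost is at most $CVn^3\log n$. These coordinates contribute at most $2B^{-4}$, and $\lambda_{h_*+n}\le B^{-2}$.

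*The remainder.* What is left is $K<h<H$ in the truncated case, and $h>h_*+n$ otherwise. These coordinates follow a variance of at most $B^{-2}$, and their multipliers satisfy $\mathrm E\vartheta_h^{-1/2}\le0.9$. Their contribution $U$ to any entry thus has $\mathrm E|U|^{1/2}\le9/B$. By Markov's inequality, all $NT$ contributions are at most $1/(4T)$ in absolute value with probability at least $1/2$. Adding the costs completes the proof. ∎

The lemma is deterministic, so the $f_i$ may depend on the data. With (5) it gives
$$F\ge L\{(s^*_{ij}+f_if_j)\}-C\frac{m\Theta_m}{AT}-C\delta_T,\qquad\text{and in particular}\quad F\ge-C\delta_T.\tag{8}$$
Subtracting $\iota$ from $\mu^\circ$ shows that the first inequality also holds with $s^*_{ij}-1+f_if_j$ as the argument of $L$.

### 6.2 The price of large variances

**Lemma 8.** *Let $n$ exceed a constant depending on $\kappa_X$, and let $1\le J\le V/2$. If at least $J$ of the variances $\lambda_h$ are at least $\lambda$, then*
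$$\Pi\Big(\max_e\|s_e\|_\infty\le\lambda n^{-n/6}\ \Big|\ \vartheta\Big)\le\exp(-cVJn^2\log n).$$

**Proof.** Condition also on $\mu$ and on all coordinates except $J$ of the large ones. Let $q=\lfloor n/200\rfloor$, and let $\Sigma$ be the covariance of $w$ at $1/q,2/q,\dots,1$. Then $\Sigma\preceq qI$. Keeping the first $q$ terms of (2) and evaluating a Vandermonde determinant,
$$(\det\Sigma)^{1/2}\ge e^{-\kappa_Xq}(2\kappa_X/q)^{q(q-1)/4}q^{-q(q-1)/2}\ge q^{-q^2}.$$
The $\mathrm N(0,\Sigma)$ density is therefore at most $q^{2q^2}$ times the $\mathrm N(0,qI)$ density. At the price of a factor $q^{2q^2VJ}$, we may treat the $q$ times as independent.

Put $\theta=n^{-n/12}$. At one time, the event requires
$$|c_{ij}+v_i'\Delta v_j|\le\theta^2\quad\text{for all }i>j,$$
where the $v_i$ are independent $\mathrm N(0,qI_J)$, the matrix $\Delta\succeq I$ is diagonal, and the $c_{ij}$ are fixed.

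Reveal the $v_i$ in order, and let $J'=\lceil J/2\rceil$. Call $i$ a *pivot* if there are fewer than $J'$ earlier pivots and $\Delta v_i$ is at distance more than $\theta$ from the span of their vectors $\Delta v_j$. Let $E_i$ be the event that $i$ is not a pivot and satisfies its constraints with all earlier indices. Its probability given the past is at most $\theta^{J/2}$, for the following reasons.

- With fewer than $J'$ earlier pivots, a Gaussian vector of dimension at least $J/2$ and covariance at least $I$ must lie in a ball of radius $\theta$.
- With $J'$ earlier pivots $j$, the Gaussian vector $(v_i'\Delta v_j)_j$ must lie in a cube of side $2\theta^2$. By Gram–Schmidt, its covariance has determinant at least $\theta^{2J'}$, so the probability is at most $\theta^{J'}$.

At least $V/2$ of the $E_i$ must occur, which has probability at most $2^V\theta^{VJ/4}$. The total is at most
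$$q^{2q^2VJ}(2^V\theta^{VJ/4})^q\le\exp[qVJ\{2q\log q+\log2-(n\log n)/48\}].$$
The claim follows because $2q\log q\le(n\log n)/100$. ∎

Let $\mathcal G$ be the set of parameters satisfying these conditions, with $h\le H$ understood.

(a) Each coefficient of each $w_{ih}$ has $|\zeta_l|\le Bh(l+1)$, and likewise for $\mu$ with $h=1$.

(b) $\sum_{h>B^2}h\lambda_h^{1/2}\le1$, and $\vartheta_h\le B^2$ for $h\le2B^2$.

(c) $(2y_{e,k}-1)s_e(t_k)\ge-B$ for all $e,k$.

By Gaussian and gamma tail bounds and $\mathrm E\lambda_h^{1/2}\le0.9^h$, the prior probability that (a) or (b) fails is at most $e^{-B}$. If (c) fails, then $\ell\le-B$. As $B/(NT)\ge2T$, we obtain $F(\mathcal G^c)\le-T$. By (8), the posterior concentrates on $\mathcal G$.

Put $\Lambda=\max(1,\sup_h\lambda_h)$. On $\mathcal G$, the Cauchy–Schwarz inequality in (2) gives $|w_{ih}(z)|\le4Bhe^{3\kappa_X|z|^2}$ for complex $z$, and similarly for $\mu$. Hence $|s_e(z)|\le48B^8\Lambda e^{C|z|^2}$. Cauchy's estimate on circles of radius $n^{1/2}$ yields
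$$\|s_e^{(n)}\|_\infty/n!\le\Lambda n^{-n/3}\qquad(n\ge\log T).\tag{9}$$
Let $M$ be the smallest integer $m\ge\log T$ with $\Lambda\le m^{m/4}$. By Taylor's theorem, on $\mathcal G$ each $s_e$ is uniformly within $M^{-M/12}\le T^{-2}$ of a polynomial of degree less than $M$.

**Lemma 9.** *With high probability, for all integers $n$ with $\log T\le n\le\eta T/4$,*
$$\Pi(\mathcal G\cap\{M>n\})\le\exp(-cVn^2\log n).$$
*For the untruncated prior and $n\ge T^{1/2}$, the exponent can be multiplied by $\min(V,n)$.*

**Proof.** The events $y_{e,2k-1}\ne y_{e,2k}$ are independent over $k$ and have probability at least $\eta$. By Hoeffding's inequality, with high probability every sequence $y_{e,\cdot}$ changes value at least $\eta T/4$ times.

Fix $e$ and select one time from each run of equal values. Keep every $q$th of these, where $q$ is the largest odd integer not exceeding $\eta T/(4n)$. This gives times $u_0<\dots<u_n$, at least $\eta/(12n)$ apart, at which $y_e$ alternates. The weights $W_a=\prod_{a'\ne a}|u_a-u_{a'}|^{-1}$ satisfy $\sum_aW_a\le(24n/\eta)^n/n!\le C^n$.

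Let $z_a$ be the value of $(2y_e-1)s_e$ at $u_a$. By alternation, $\sum_aW_az_a$ is, up to sign, an $n$th divided difference of $s_e$, so (9) bounds it by $\Lambda n^{-n/3}$. By (c), $|z_a|\le z_a+2B$. Thus
$$\sum_aW_a|s_e(u_a)|\le\Lambda n^{-n/3}+2BC^n.$$
The left side bounds the Lagrange interpolant of $s_e$ on $[0,1]$, and (9) at order $n+1$ bounds the interpolation error. Since $M>n$ implies $\Lambda>n^{n/4}$,
$$\max_e\|s_e\|_\infty\le2\Lambda n^{-n/3}+2BC^n\le\Lambda n^{-n/5}.$$
By (b), $\Lambda=\lambda_{h_0}$ for some $h_0\le B^2$. Conditioning on the multipliers and applying Lemma 8 with $J=1$ proves the first claim.

If $H=\infty$ and $n\ge T^{1/2}$, then (b) also gives $\lambda_{h_0+j}\ge\Lambda B^{-2j}\ge\Lambda n^{-n/30}$ for $0\le j\le cn$. Apply Lemma 8 with $\lambda=\Lambda n^{-n/30}$ and $J=\min(\lfloor V/2\rfloor,\lceil cn\rceil)$. ∎

**Lemma 10.** *Let $\psi(x)=x\log(e/x)$. With high probability, every point of $\mathcal G$ satisfies*
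$$L(s)\le C\psi(x)^{1/2}d+Cx^2-d^2/2\le C'\psi(x)-d^2/4,$$
*where $x=\min(M/T,1)$ and $d=\|\pi-\pi^*\|$.*

**Proof.** For $x=1$, use (6) and the Cauchy–Schwarz inequality. Otherwise fix $m\in[\log T,T)$, and put $x=m/T$ and $q=\lceil x^{-2}\rceil$. For each polynomial $p$ of degree less than $m$, round the numbers $\mathrm{logit}^{-1}p(t_k)$ down to multiples of $1/q$.

The resulting vector $v$ is determined by which of $T(q-1)$ affine functions of the $m$ coefficients are nonnegative. By Sauer's lemma, there are at most $(eTq/m)^m\le e^{3T\psi(x)}$ such vectors. Since $T\psi(x)\ge\log T$, Hoeffding's inequality and a union bound show that, with high probability,
$$\sum_k\xi_{e,k}(v_k-\pi^*_{e,k})\le C\{T\psi(x)\}^{1/2}|v-\pi^*_e|$$
for all $m$, $e$ and $v$. This uses independence over time only.

On $\mathcal G\cap\{M=m\}$, each $\pi_e$ is entrywise within $2x^2$ of some $v$. Average over $e$, use Jensen's inequality, and substitute in (6). ∎

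### 6.3 Overfitting at the critical scale

Let $P$ be the orthogonal projection of $\mathbb R^T$ onto the grid values of $\mathcal W_m$, and let $Q=\sum_kP_{kk}^2$. The logarithm in the next lemma comes from the high leverage of times near an end of the interval. It is what allows an arbitrarily small positive limit in Theorem 2(ii) under truncation.

**Lemma 11.** *There is $c>0$ such that, for each fixed $x\in(0,1/4]$ and $m=\lceil xT\rceil$, we have $Q\ge cTx^2\log(1/x)$ for all large $T$.*

**Proof.** We use $P_{kk}=\max_{f\in\mathcal W_m\setminus\{0\}}f(t_k)^2/\sum_lf(t_l)^2$. Write $t=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and take $x^2T\le k\le T/2$, so that $2x\le\theta_k\le\pi/2$. Consider
$$p(t)=\sum_{|a|<m}\cos(a\theta)\cos(a\theta_k)=\tfrac12\{D_m(\theta-\theta_k)+D_m(\theta+\theta_k)\},$$
a polynomial in $t$ of degree less than $m$. Here the Dirichlet kernel $D_m$ satisfies $D_m(0)=2m-1$ and $|D_m(u)|\le\min\{2m,1/|\sin(u/2)|\}$. Thus $p(t_k)\ge m/2$ for large $T$, and $|p(t)|\le C\min(m,|\theta-\theta_k|^{-1})$.

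We have $|\theta_l-\theta_k|\ge2|t_l^{1/2}-t_k^{1/2}|$. Treating $l\le4k$ and $l>4k$ separately,
$$\sum_lp(t_l)^2\le C\sum_{j\in\mathbb Z}\min(m^2,kT/j^2)+CT\log T\le Cm(kT)^{1/2},$$
where the last step uses $(kT)^{1/2}\ge xT\ge m/2$. Hence $P_{kk}\ge cm/(kT)^{1/2}$. Squaring and summing over $k$ proves the claim. ∎

### 6.4 Proofs of the main results

**Proof of Theorem 2.** (i) Fix $\delta>0$. Choose $x_0\in(0,\eta/4)$ with $C'\psi(x_0)\le\delta^2/8$, and let $n=\lfloor x_0T\rfloor$. Lemma 10 gives
$$F(\mathcal G\cap\{M\le n,\ \|\pi-\pi^*\|>\delta\})\le-\delta^2/8.$$
By (6) and Lemma 9,
$$F(\mathcal G\cap\{M>n\})\le1/\eta-c_\delta\,T\log T/A.$$
In the untruncated case, the last term has an additional factor $\min(V,T)$. Since $A\le V$ and $A=o(\Theta_T)$, the bound tends to $-\infty$ in both cases. As $F\ge-o(1)$ by (8), both sets have vanishing posterior probability.

(ii) Fix a small $x>0$ and let $m=\lceil xT\rceil$. Draw auxiliary independent uniform signs $\omega_1,\dots,\omega_T$, and define $f_i\in\mathcal W_m$ by
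$$f_i(t_l)=(\eta/2)^{1/2}\sum_kP_{lk}\,\omega_k\sigma_{ik}.$$
Then $|f_i(t_l)|\le T^{1/2}$. Since $\sum_kP_{lk}^2=P_{ll}$,
$$\mathrm E_\omega f_i(t_l)f_j(t_l)=\frac\eta2\sum_kP_{lk}^2(2y_{e,k}-1),\qquad\mathrm E_\omega f_i(t_l)^2f_j(t_l)^2\le\frac{3\eta^2}4P_{ll}^2.$$
By (5), for every data set some choice of $\omega$ therefore satisfies
$$T\,L\{(s^*_{ij}+f_if_j)\}\ge\frac\eta2\bar U-\frac{3\eta^2}{32}Q,$$
where $\bar U$ is the average over pairs of
$$U_e=\sum_{k,l}P_{lk}^2r_{e,l}(2y_{e,k}-1)=2\sum_{k,l}P_{lk}^2r_{e,l}r_{e,k}+\sum_lr_{e,l}\sum_kP_{lk}^2(2\pi^*_{e,k}-1).$$

Independence over time gives $\mathrm EU_e=2\sum_kP_{kk}^2\pi^*_{e,k}(1-\pi^*_{e,k})\ge\eta Q$. A symmetric quadratic form in independent centered variables bounded by one has variance at most twice its squared Frobenius norm. As $\sum_{k,l}P_{lk}^4\le Q$, each $U_e$ has standard deviation at most $4Q^{1/2}$. So does $\bar U$, whatever the dependence among pairs.

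Since $Q\to\infty$, we have $\bar U\ge\eta Q/2$ with high probability. Lemma 11 and (8), with $\gamma=1/2$, now give
$$F\ge cx^2\log(1/x)-Cx^2\,\Theta_T/A-o(1),$$
where $c,C$ do not depend on $x$. The ratio $\Theta_T/A$ is bounded. For a small enough $x$, there is thus $c_1>0$ such that $F\ge2c_1$ with high probability.

Since $F(\{L\le c_1\})\le c_1$, the posterior concentrates on $\{L>c_1\}$, where (6) gives $\langle\xi,\pi-\pi^*\rangle>c_1$. This functional is affine and bounded, so it exceeds $c_1/2$ at the posterior mean with high probability. As $\|\xi\|\le1/\eta$, both claims hold with $\delta=\eta c_1/2$.

(iii) Apply Lemma 7 with $m=T$, $s^\circ=0$ and $f_i(t_k)=T^{1/2}\sigma_{ik}$. On the resulting event, $\ell\ge-NTe^{1-T}\ge-1$. Hence $-\log\int e^{\alpha\ell}d\Pi\le CVT\Theta_T$, and (4) completes the proof. ∎

**Proof of Theorem 4.** Partition $\mathcal G$ into at most $T$ sets $\mathcal G_x$ according to $x=\min(M/T,1)$. Let $x_1=\lceil\log T+\rho T\rceil/T$. For $x>x_1$, apply Lemma 9 with $n=\min(xT-1,\lfloor\eta T/4\rfloor)$. Here $n\ge cxT$, and $n\ge x_1T$ gives $\log n\ge c\log(eA)$. With high probability, therefore,
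$$(\alpha NT)^{-1}\log\Pi(\mathcal G_x)\le-cx^2/\rho\qquad(x>x_1).\tag{10}$$
Taking a union over $x$ adds at most $2T^{-1}\log T$ to a uniform bound on $F(\cdot)$.

(i) By Lemma 10 and (10),
$$F(\mathcal G_x\cap\{\|\pi-\pi^*\|>\delta\})\le C'\psi(x)-1(x>x_1)\,cx^2/\rho-\delta^2/4.$$
The first two terms have a nonpositive sum when $x>\max\{x_1,C\rho\log(1/\rho)\}$. For the other values of $x$, we have $\psi(x)\le C\{\rho\log^2(1/\rho)+T^{-1}\log^2T\}$. Take $\delta^2$ to be a large multiple of $\rho\log^2(1/\rho)+\delta_T$, and compare with $F\ge-C\delta_T$.

(ii) Let $m=\lfloor c_2\rho T\rfloor$ for a small $c_2>0$, so that $m\ge T^{\gamma/2}$. Put $\bar r_k=\bar y_k-\mathrm E\bar y_k$, and let $u\in\mathcal W_m$ have grid values $P\bar r$. The variable $|u|^2=\bar r'P\bar r$ has mean at least $v_0m$ and variance at most $2m$, so it exceeds $v_0m/2$ with high probability.

Take $f_i=\iota+u/2$ for every $i$. By (3), $f_if_j-1=u+u^2/4+O(T^{-2})$ on the grid. Since $\langle r,u\rangle=|u|^2/T$, the inequalities (5) give
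$$L\{(s^*_{ij}-1+f_if_j)\}\ge\Big(1-\frac18-\frac14\Big)\frac{|u|^2}T-O(T^{-2}).$$
We have $\log T\le\gamma^{-1}\log(eA)$ and $\delta_T=o(\rho)$. For small $c_2$, the variant of (8) thus yields, with high probability,
$$F\ge\frac{v_0m}{4T}-\frac C\rho\Big(\frac mT\Big)^2-o(\rho)\ge c_3\rho$$
for some $c_3>0$.

Let $E=\{\|\pi-\pi^*\|^2\le\theta^2\rho/\log(1/\rho)\}$ and write $x=z\rho$. Now $x_1\le2\rho$ and $\psi(x)\le\max(z,1)\psi(\rho)$. The first bound of Lemma 10 and (10) give
$$F(\mathcal G_x\cap E)\le C\theta\rho\max(z,1)^{1/2}+Cz^2\rho^2-1(z>2)\,cz^2\rho.$$
For a small fixed $\theta$ and large $T$, this is at most $c_3\rho/2$ for every $x$. Since $T^{-1}\log T=o(\rho)$, the posterior probability of $E$ vanishes. ∎

**Proof of Corollary 5.** If $\alpha=1/V$, then $\rho=1/T$ and Theorem 4(i) applies.

Conditioning on $\vartheta_h\ge1$ preserves the gamma tail bounds up to a constant, and also the inequality $\mathrm E\vartheta_h^{-1/2}\le0.9$. The case $m=0$ of Lemma 7 never requires a multiplier below 2. Hence $F\ge-C\delta_T$ and $F(\mathcal G^c)\le-T$ still hold. Now $\Lambda=1$ and $M=\lceil\log T\rceil$, so Lemma 10 gives
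$$L(s)\le CT^{-1}\log^2T-\|\pi-\pi^*\|^2/4$$
on $\mathcal G$, with high probability. Comparing with $F\ge-C\delta_T$ proves the claim. ∎
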